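# RUMBA: Reversible Un-Merging in Bounded Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sketch with a fixed memory budget can start with short counters and merge those that overflow, as SALSA does. Merges are permanent, so after deletions the error reflects the worst moment of the stream rather than its present contents.

This paper asks how much memory it takes to undo merges, and answers up to $O(1)$ bits per counter. For $s$-bit counters that may double in length $L$ times, we give a linear sketch, RUMBA, with $s(1+L/2)$ bits per counter. It always reproduces the SALSA Count Min Sketch of the current frequencies. No sketch that never underestimates can match even its expected error with substantially less memory. Reversibility therefore costs a factor of $\Theta(\log\log N)$ for counting range $N$. Our lower bounds also determine the exact number of memory states needed for Count Min accuracy, and the leading constant in the number of bits needed for Count Sketch accuracy.

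## I. Introduction

Frequency sketches summarize streams that are too large to store. The Count Min Sketch (CMS) [2] and the Count Sketch (CS) [3] are popular in part because they are linear: items can be deleted, and one epoch can be subtracted from another. Their counters, however, must all be long enough for the largest count that may occur.

SALSA, due to Ben Basat, Einziger, Mitzenmacher and Vargaftik [1], removes this waste. Its counters begin with $s$ bits, and an overflowing counter absorbs its neighbor. The sketch is thus wide while counts are small and narrow once they are large. This adjustment works in one direction only. A burst that is inserted and then deleted leaves its merges behind, and the difference of two nearly equal sketches inherits the merges of both.

Can a sketch of fixed size regain its accuracy when the counts fall? One could keep every counter at full length, but this gives up all the savings. We show that much less memory suffices, and that a constant-factor overhead does not.

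**Our Contributions:** Consider a SALSA row with $w$ initial counters, whose lengths range from $s$ to $s2^L$ bits. It occupies $(s+1)w$ bits.

- We present RUMBA, a linear sketch of $sw(1+L/2)$ bits. It returns exactly the estimates that SALSA CMS would return had the deleted items never arrived (Theorem V.1).
- We prove that the least memory with which *any* never-underestimating sketch can match this expected error under deletions is
$$sw\left(1+\frac L2\right)-\frac w{2^L}\log\frac w{2^L}\pm O(w)$$
bits, for large universes and $s2^L\le w\le2^{s2^{L-1}}$ (Theorem VI.3).
- We prove that CMS is exactly optimal for its guarantee. Over a large universe, a never-underestimating sketch with expected error $t/w$ at every volume $t\le N$ needs $\binom{N+w-1}{N}$ states. This is the number of CMS rows of volume $N$ (Theorem VI.1).
- For signed streams with second moment at most $F$, we prove that mean square error $F_2/w$ requires $(1-o(1))\frac w2\log\frac Fw$ bits, and that the constant is sharp. A signed version of RUMBA is also optimal to leading order (Theorem VI.5).

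The lower bounds hold for arbitrary randomized streaming algorithms, linear or not.

## II. Related Work

Pyramid Sketch [4], ABC [5] and SALSA [1] extend overflowing counters within a fixed budget. TowerSketch [6] keeps separate rows with different counter lengths. Most relevant to our question is Sublime [7], whose authors observe that deletions harm merging schemes because it is unclear how to separate merged counters. Sublime avoids merging by letting its memory grow, and derives space lower bounds from filters. We keep the memory fixed and determine what separation costs. The cells of our sketch cover the same intervals as those of a Fenwick tree [8].

Space lower bounds under deletions commonly use augmented indexing: information is inserted at many scales, and a decoder deletes the larger scales to expose the next one [9], [10]. For point queries this gives bounds of order $w\log(N/w)$, with an unspecified constant. We also peel scales, but without losing a constant factor, and we let the accuracy depend on the current vector. Other work bounds sketches with one-sided error [11] and deterministic counting without deletions [12]. To our knowledge, the memory needed for the CMS and CS guarantees was known only up to constant factors for large counts.

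Our counting argument is closest to the filter lower bound of Kuszmaul, Liang and Zhou [13], which builds on [14]. Their decoder names a key among those accepted, deletes it, and repeats. When the false positive rate at load $t$ is $t/w$, this yields about $w^N/N!$ states, a quantity that never exceeds $e^w$. Our addition is to name weighted updates, and to sum over all ways of dividing the volume among them. The geometric update sizes that result were suggested by the exponential-noise channel of [15].

For signed streams, Gaussian channel capacity has been used to bound the number of linear measurements [16]. We bound bits instead. We convert correlation into information as in [17], [18], and use classical subtractive dithering to handle biased estimators.

## III. Preliminaries

A stream is a sequence of updates $\langle x,a\rangle$, each adding an integer $a$ to the frequency $f_x$ of an item $x\in[u]$. The *volume* of $f$ is $\sum_x|f_x|$. We write $F_2=\sum_xf_x^2$ and $\Lambda_x=F_2-f_x^2$. Logarithms are binary unless written $\ln$.

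A sketch with $M$ bits has at most $2^M$ states. It may use a free read-only random seed and fresh coins, and its running time is unrestricted. Expectations are over this randomness, for a fixed stream.

Given a capacity $N$, a stream is *legal* if its frequencies are always non-negative and its volume never exceeds $N$. A sketch is *one-sided* if $\hat f_x\ge f_x$ with probability one after every legal stream. By rounding down, we take the estimates of such a sketch to be integers.

**Count Min Sketch and Count Sketch [2], [3]:** A CMS row hashes items to $w$ counters and has expected error at most $t/w$ at volume $t$. A CS row also multiplies updates by a random sign $g(x)$, and has mean square error $\Lambda_x/w$. We discuss one row throughout. In our constructions and in SALSA, $h:[u]\to[w]$ is uniform and 3-wise independent. The signs $g$ are uniform, 4-wise independent, and independent of $h$.

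**SALSA [1]:** Fix integers $s\ge3$ and $L\ge1$, and a multiple $w$ of $2^L$. The $w$ *slots* are the leaves of $w/2^L$ complete binary trees of height $L$. Leaves have level $0$. Put
$$w_\ell=w/2^\ell,\qquad Q_\ell=2^{s2^\ell},\qquad\text{so that}\quad Q_{\ell+1}=Q_\ell^2\ge8Q_\ell .$$
Let $S_v$ be the total frequency hashed below a node $v$. A level-$\ell$ node *fits* if $S_v<Q_\ell$.

The counters of sum-merge SALSA CMS are nodes that partition the slots. Initially they are the leaves. A counter $v$ holds $S_v$, and when it ceases to fit, everything below its parent becomes one counter. The capacity is $N=Q_L-1$, so the roots always fit.

By *fresh SALSA* for $f$ we mean the sketch obtained by inserting $f$ with no deletions. The next lemma shows that the insertion order is irrelevant.

**Lemma III.1.** *The counters of fresh SALSA are found by starting at the roots and splitting a node exactly when both its children fit.*

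*Proof.* If both children of a node fit, then so does the node. Every counter fits, and hence so does every node that is a union of counters. The rule therefore splits every proper ancestor of a counter. A counter that is not a leaf was created because one of its children did not fit. Sums only grow, so that child still does not fit, and the rule stops at the counter. ∎

With deletions, SALSA can be far from fresh. Inserting and then deleting $Q_{L-1}$ copies of one item collapses its entire tree.

## IV. Techniques

**The RUMBA encoding:** RUMBA has one cell for every root and one for every left child. The cell of a level-$\ell$ node $v$ stores
$$S_v\bmod Q_\ell .$$
Cells simply wrap around, and there are no merge bits. An update adds to at most $L+1$ cells. The roots take $sw$ bits, and the left children at each lower level take $sw/2$ bits. The total is
$$B\triangleq sw(1+L/2).$$

**Reading a Counter:** To query $x$, let $z$ be the value in its root cell and walk towards $h(x)$. At a node of level $\ell+1$, let $a$ be the value in the left child's cell, and put $b=z-a$.

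- If $0\le b<Q_\ell$, move to the child containing $h(x)$. Replace $z$ by $a$ for the left child, or by $b$ for the right.
- Otherwise, stop.

On stopping or reaching a leaf, return $z$.

For example, take $s=8$, $L=2$ and slot sums $(300,5,7,9)$. The cells of slot 1, slots 1–2, slot 3 and the root hold $(44,305,7,321)$, in a total of 64 bits. A query to slot 1 finds $305-44\ge256$ and returns the merged value $305$. After we delete $100$ from slot 1, the cells hold $(200,205,7,221)$. The first two slots now read $200$ and $5$.

**Counting Histories:** Our lower bounds for one-sided sketches come from one Kraft-type inequality. A *history* $\pi$ of volume $T$ is a sequence $\langle x_1,a_1\rangle,\dots,\langle x_n,a_n\rangle$, of any length, with $a_i\ge1$ and $\sum_ia_i=T$. Let $f^{\pi,i}$ be the frequency vector after its first $i$ updates.

**Theorem IV.1.** *Suppose a one-sided $M$-bit sketch satisfies $\mathbb E\sum_x\hat f_x\le Y(f)$ after every legal stream with final vector $f$. Then for every $1\le T\le N$,*
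$$\sum_{\pi\text{ of volume }T}\ \prod_{i=1}^{|\pi|}\frac1{Y(f^{\pi,i})}\ \le\ 2^M .$$

*Proof.* We use only streams that insert a history and then undo some of its updates in reverse order. Fix the seed and the coins. Use one coin sequence for the insertions, and an independent one, indexed by the number of deletions so far, for deletions and queries. Queries are made on a copy of the state. There are finitely many such streams, so almost surely none of them produces an underestimate. Let $Y_i(\pi)$ be the sum of all estimates after inserting $\pi$ and undoing all but its first $i$ updates.

Consider the following random process, started from any state. Choose uniformly among the pairs $(x,a)$ with $1\le a\le\hat f_x$, output the pair, and apply $\langle x,-a\rangle$. Repeat until the removed volume reaches $T$, aborting if a step is undefined.

Start this process from the state reached by $\pi$. As long as it has followed $\pi$ backwards, the next pair of $\pi$ is available, because the sketch does not underestimate. So it outputs the reverse of $\pi$ with probability
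$$q(\pi)=\prod_i1/Y_i(\pi).$$
Distinct histories that reach the same state are disjoint outcomes of the same process. Summing over states gives $\sum_\pi q(\pi)\le2^M$.

Let $Z$ be the sum in the theorem, and let $p(\pi)$ be the term of $\pi$ divided by $Z$. By concavity of the logarithm,
$$M\ge\sum_\pi p(\pi)\log\frac{q(\pi)}{p(\pi)}=\log Z+\sum_\pi p(\pi)\sum_i\log\frac{Y(f^{\pi,i})}{Y_i(\pi)} .$$
The distribution $p$ does not depend on the sketch's randomness, and $\mathbb E\log Y_i(\pi)\le\log Y(f^{\pi,i})$. Taking expectations gives $M\ge\log Z$. ∎

The process always knows the current volume. The theorem therefore holds even for sketches that are told this volume for free.

## V. RUMBA-fying Sketches

We now prove accuracy guarantees for the encoding. A sketch with several rows applies it to each row separately.

**Count Min Sketch (CMS):** For non-negative vectors, the subtraction test detects overflow without error.

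**Theorem V.1.** *Whenever the current vector $f$ is non-negative and has volume at most $N=Q_L-1$, RUMBA returns exactly the estimates of fresh SALSA for $f$. If $w\le N$, it reaches at most $2^{B-w_L\log w_L+O(w_L)}$ states on legal streams.*

*Proof.* The cells depend only on $f$, and each root cell holds its true sum. Suppose the walk is at a node $v$ of level $\ell+1$, with $z=S_v$ and with left and right children $v_0,v_1$. Then
$$b=S_{v_1}+Q_\ell\lfloor S_{v_0}/Q_\ell\rfloor .$$
Both terms are non-negative, so $b<Q_\ell$ exactly when both children fit. In that case $a=S_{v_0}$ and $b=S_{v_1}$. The first claim follows by induction and Lemma III.1.

The $w_L$ root values sum to at most $N$. They therefore have at most $\binom{N+w_L}{w_L}\le(2eQ_L/w_L)^{w_L}$ settings. The other cells have at most $2^{swL/2}$ settings. ∎

**Count Sketch (CS):** Now $S_v$ is the sum of $g(y)f_y$ over the items hashed below $v$. A level-$\ell$ node fits if $S_v\in[-Q_\ell/2,Q_\ell/2)$. RUMBA CS reads cells as residues in this interval, tests whether $b$ lies in it, and returns $g(x)z$.

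Cancellation can make the walk descend too far, so the estimate may be biased. We show that it nevertheless competes with every CS row whose counters are comfortably long enough. Put $q_0=1$, and $q_\ell=Q_{\ell-1}=\sqrt{Q_\ell}$ for $\ell\ge1$.

**Theorem V.2.** *Let $0\le\ell\le L$, $0<\theta\le1/4$ and $\sigma=\sqrt{\Lambda_x/w_\ell}$. If $\sigma\le\theta Q_\ell$ and $\|f\|_\infty\le\theta Q_\ell$, then RUMBA CS satisfies*
$$\sqrt{\mathbb E(\hat f_x-f_x)^2}\le(1+214\theta)\sigma+q_\ell .$$

*Proof.* A step from level $j+1$ to level $j$ changes $z$ by at most $Q_j/2$. All steps from level $j+1$ downwards thus change it by at most $Q_j$.

Let $v_j$ be the level-$j$ node above $h(x)$, and let $n_j=S_{v_j}-g(x)f_x$. Let $n_j'$ be the sum at the sibling of $v_j$, with $n'_L=0$. Put $Z_j=|n_j|+|n_j'|$. Call level $j$ *bad* if $v_j$ or its sibling does not fit.

If no level $j\ge\ell$ is bad, the walk reaches $v_\ell$ with the correct value, and the error is at most $|n_\ell|+q_\ell$.

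Otherwise, let $j\ge\ell$ be the highest bad level. Since $|f_x|\le Q_j/4$, we have $Z_j\ge Q_j/4$. If $j<L$, the walk reaches $v_{j+1}$ with the correct value, so the error is at most $|n_{j+1}|+Q_j\le Z_j+Q_j$. If $j=L$, it is at most $|f_x|+Q_L/2+Q_{L-1}\le Q_L$. In both cases it is at most $5Z_j\le20Z_j^2/Q_j$. Hence, always,
$$|\hat f_x-f_x|\le|n_\ell|+q_\ell+20\sum_{j\ge\ell}Z_j^2/Q_j .$$

We have $\mathbb En_\ell^2=\sigma^2$. For $j=\ell+i$, expanding the fourth powers shows that $n_j$ and $n_j'$ each have fourth moment at most
$$3(2^i\sigma^2)^2+2^i\sigma^2\|f\|_\infty^2\le(2^{i+1}\theta\sigma Q_\ell)^2 .$$
Thus $\sqrt{\mathbb EZ_j^4}\le8\cdot2^i\theta\sigma Q_\ell$. Since $Q_j\ge8^iQ_\ell$, the triangle inequality bounds the root mean square of the last term by $160\theta\sigma\sum_i4^{-i}\le214\theta\sigma$. ∎

**Merging and Subtracting RUMBA Sketches:** Sketches with the same hash functions are added or subtracted cell by cell. Both theorems then apply to the resulting vector, however large the two operands were.

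## VI. Evaluation

Our evaluation is analytical. The table gives the bits per slot for $s=8$. The rest of the section compares RUMBA, CMS and CS against all possible sketches.

| Longest counter | SALSA | RUMBA | Full-length counters |
|---|---|---|---|
| 32 bits | 9 | 16 | 32 |
| 64 bits | 9 | 20 | 64 |
| $8\cdot2^L$ bits | 9 | $8+4L$ | $8\cdot2^L$ |

**How Many Bits Does Count Min Need?** We start with guarantees that depend only on the volume.

**Theorem VI.1.** *Suppose a one-sided $M$-bit sketch of capacity $N$ has expected error at most $\Delta(t)$ on every item whenever the volume is $t$. Put $\mu(t)=\Delta(t)+t/u$. Then*
$$2^M\ge\frac1{\mu(N)}\prod_{t=1}^{N-1}\left(1+\frac1{\mu(t)}\right).$$
*In particular, if $\Delta(t)=t/w$ and $w'=uw/(u+w)$, the sketch has at least $\binom{N+w'-1}{N}$ states. For all sufficiently large $u$, it has at least $\binom{N+w-1}{N}$ states.*

*Proof.* Apply Theorem IV.1 with $T=N$, and with $Y(f)=u\mu(t)$ for $f$ of volume $t$. A history is specified by its set $D\subseteq[N]$ of partial volumes, which contains $N$, and by one of $u^{|D|}$ item sequences. The sum is therefore $\sum_{D\ni N}\prod_{t\in D}1/\mu(t)$, which factors as claimed.

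For $\mu(t)=t/w'$ it equals $w'(w'+1)\cdots(w'+N-1)/N!$. The last statement holds because $w'\to w$ as $u\to\infty$, and the number of states is an integer. ∎

A CMS row of volume $t\le N$ has $\binom{t+w-1}{t}\le\binom{N+w-1}{N}$ possible values. So when the volume is known for free, no one-sided sketch over a large universe saves even one state over CMS. When it is not known, a CMS row has $\binom{N+w}{N}$ values, which is within $\log(1+N/w)$ bits of optimal in total.

**Can Merges Be Undone with Less Memory?** We first bound the error of fresh SALSA on vectors without very large entries.

**Lemma VI.2.** *If $f\ge0$ has volume $t<Q_L$ and $\|f\|_\infty\le Q_\ell/4$, then fresh SALSA satisfies*
$$\mathbb E[\hat f_x-f_x]\le\frac t{w_\ell}\left(1+\frac{16t}{w_\ell Q_\ell}\right).$$

*Proof.* Fix $y\ne x$. It shares the level-$\ell$ node of $x$ with probability $1/w_\ell$. Otherwise, it can share the counter of $x$ only if, for some $j\ge\ell$, the two share a level-$(j+1)$ node that has a child that does not fit.

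They share that node with probability $2/w_j$. Condition on $h(x)$ and $h(y)$. These two items contribute at most $Q_j/2$ to either child, and the others contribute at most $t/w_j$ in expectation. By Markov's inequality, some child fails to fit with probability at most $4t/(w_jQ_j)$. The probability of sharing a counter is thus at most
$$\frac1{w_\ell}+\sum_{j\ge\ell}\frac{8t}{w_j^2Q_j}\le\frac1{w_\ell}+\frac{16t}{w_\ell^2Q_\ell}.$$
Multiply by $f_y$ and sum over $y$. ∎

The next theorem is our main result. Informally, each doubling of the volume costs a reversible sketch one bit per effective counter. At level $\ell\ge1$, SALSA has $w/2^\ell$ effective counters during about $s2^{\ell-1}$ doublings. Every level therefore costs $sw/2$ bits.

**Theorem VI.3.** *Let $s2^L\le w\le Q_{L-1}$, $N=Q_L-1$, $u\ge4N^2$ and $c\ge1$. Suppose that after every legal stream, a one-sided $M$-bit sketch has expected error on each item at most $c$ times that of fresh SALSA. Then*
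$$M\ge\frac{B-w_L\log w_L}{c}-O(w\log 2c),$$
*with an absolute implied constant. For $c=1$, the least possible memory is $B-w_L\log w_L\pm O(w)$.*

*Proof.* The upper bound is Theorem V.1. For the lower bound, we apply Theorem IV.1 to histories whose updates are small enough for Lemma VI.2.

*Phases and windows.* Put $H_\ell=Q_\ell/8$. Divide the volumes $1,2,\dots$ into consecutive phases $0,\dots,L$. Phase $\ell<L$ consists of $w_\ell$ windows of length $H_\ell$, and phase $L$ is a single window of length $H_L$. Let $T_\ell$ be the end of phase $\ell$, with $T_{-1}=0$ and $T=T_L$.

The numbers $w_\ell H_\ell$ are at least $w$, and grow by a factor of at least 4 per level. Hence $T_\ell\le2w_\ell H_\ell$. Also, $T\le wQ_{L-1}/4+Q_L/8\le N$. For $t$ in phase $\ell$, define
$$\nu(t)=\frac{ct}{w_\ell}\left(1+\frac{16t}{w_\ell Q_\ell}\right)\le10cH_\ell .$$

*Selecting histories.* Keep only the histories of volume $T$ whose items are distinct and whose set $D$ of partial volumes meets every window. If $t\in D$ lies in phase $\ell$, every update up to volume $t$ has size at most $2H_\ell=Q_\ell/4$. By Lemma VI.2, the corresponding vector has
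$$Y\le t+u\nu(t)\le(u+w)\nu(t).$$
Each $D$ admits at least $(u-N)^{|D|}$ item sequences, and
$$\left(\frac{u-N}{u+w}\right)^{|D|}\ge\left(1-\frac{2N}u\right)^N\ge\frac12 .$$
Theorem IV.1 now gives
$$2^{M+1}\ge\sum_D\prod_{t\in D}\frac1{\nu(t)},$$
where $D$ ranges over the subsets of $[T]$ that contain $T$ and meet every window.

*Factoring the sum.* For a window $I$, put $P_I=\prod_{t\in I}(1+1/\nu(t))$, so that $P_I\ge1+1/(10c)$. The sum factors over the windows. The last window contributes $P_I/(1+\nu(T))$, where
$$\log(1+\nu(T))\le s2^L+\log2c\le w+\log 2c.$$
There are fewer than $2w$ other windows, and each contributes $P_I-1\ge P_I/(1+10c)$. Therefore
$$M\ge\sum_{t=1}^T\log\left(1+\frac1{\nu(t)}\right)-O(w\log2c).\tag{1}$$

*Summing each phase.* For $t$ in phase $\ell$,
$$\ln\left(1+\frac1{\nu(t)}\right)\ge\frac1{1+\nu(t)}\ge\frac{1-16t/(w_\ell Q_\ell)}{c(1+t/w_\ell)}\ge\frac1c\left(\frac{w_\ell}{w+t}-\frac{16}{Q_\ell}\right).$$
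The phase has at most $w_\ell H_\ell$ terms, so their sum is at least $(w_\ell/c)(\ln R_\ell-2)$, where $R_\ell=T_\ell/(T_{\ell-1}+2w)$. For $\ell\ge1$ we have $T_{\ell-1}+2w\le4w_{\ell-1}H_{\ell-1}=w_\ell Q_{\ell-1}$. Consequently,
$$R_0=\frac{Q_0}{16},\qquad R_\ell\ge\frac{Q_{\ell-1}}8\quad(0<\ell<L),\qquad R_L\ge\frac{Q_{L-1}}{8w_L}.$$
Finally, $w\log Q_0=sw$ and $w_\ell\log Q_{\ell-1}=sw/2$. So $\sum_\ell w_\ell\log R_\ell\ge B-w_L\log w_L-O(w)$, and (1) completes the proof. ∎

Here $w_L\log w_L\le sw/2$ and $L=\log\log(N+1)-\log s$. For fixed $s$ and $c$, matching fresh SALSA thus takes $\Theta(w\log\log N)$ bits with deletions, whereas $O(w)$ bits suffice without them.

**How Many Bits Does Count Sketch Need?** Signed estimates certify no upper bound on a frequency, so we need a different argument. The next lemma allows arbitrary bias.

**Lemma VI.4.** *Let $m\ge6$ be an integer, let $K=2m^3$, and let $\sigma:[0,\Lambda^*]\to[m,\infty)$ be non-decreasing. Suppose that for every $\Lambda\le\Lambda^*$, an $M$-bit sketch satisfies $\mathbb E(\hat f_x-f_x)^2\le\sigma(\Lambda)^2$ whenever $\Lambda_x\le\Lambda$ and $\|f\|_\infty\le K\sigma(\Lambda)$. Then*
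$$M\ge\frac{1-6/m}{2\ln2}\,\min\left\{\int_0^{\Lambda^*}\frac{d\Lambda}{\sigma(\Lambda)^2},\ \frac u{m^2}\right\}.$$
*The guarantee is needed only on streams whose $F_2$ never exceeds $m^8(\Lambda^*+\sigma(\Lambda^*)^2)$.*

*Proof.* Starting from $\lambda_0=0$, define
$$\sigma_j=\sigma(\lambda_{j-1}),\qquad a_j=\lceil\sigma_j/m\rceil,\qquad\lambda_j=\lambda_{j-1}+a_j^2 .$$
Stop at the first $n$ with $\lambda_n>\Lambda^*$ or $n=u$. We have $\sigma_j/m\le a_j\le2\sigma_j/m$. Since $\sigma$ is non-decreasing, $\sum_ja_j^2/\sigma_j^2$ is at least the minimum in the statement.

Give each item $j\le n$ its own $r=m^4$ independent uniform signs. Let $\xi_j$ be the first sign and $\tau_j$ the sum of the rest. Apply the updates $\langle j,A_j\rangle$, where $A_j=a_j(\xi_j+\tau_j)$. Let $X$ be the resulting state, and let $\omega$ be all of the sketch's randomness. Measuring information in nats, the chain rule gives
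$$M\ln2\ge I(X;\xi\mid\tau,\omega)=\sum_jI(X;\xi_j\mid\xi_{>j},\tau,\omega).\tag{2}$$

Fix $j$. Starting from $X$, apply $\langle i,-a_i\tau_i\rangle$ for each $i<j$ and $\langle i,-A_i\rangle$ for each $i>j$. Then query $j$. The current vector has entries $a_i\xi_i$ for $i<j$, the entry $A_j$ at $j$, and zeros elsewhere. Thus $\Lambda_j=\lambda_{j-1}$ and $\|f\|_\infty\le ra_j\le K\sigma_j$. Throughout the stream $F_2\le r^2\lambda_n$, which is within the stated limit. The error $e=\hat f_j-A_j$ therefore satisfies $\mathbb Ee^2\le\sigma_j^2$.

This stream depends on the $r$ signs of item $j$ only through their sum. By symmetry among these signs and Cauchy–Schwarz,
$$|\mathbb E[e\xi_j]|=\frac{|\mathbb E[e(\xi_j+\tau_j)]|}r\le\frac{\sigma_j}{\sqrt r}\le\frac{a_j}m .$$

The variable $G=\hat f_j-a_j\tau_j=a_j\xi_j+e$ is a function of $(X,\xi_{>j},\tau,\omega)$. It satisfies
$$\mathbb E[G\xi_j]\ge a_j(1-1/m),\qquad\sqrt{\mathbb EG^2}\le\sigma_j(1+2/m).$$
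Let $\beta=\mathbb E[\xi_j\mid X,\xi_{>j},\tau,\omega]$. Since $\mathbb E[G\xi_j]=\mathbb E[G\beta]$, Cauchy–Schwarz gives $\mathbb E\beta^2\ge(1-6/m)a_j^2/\sigma_j^2$. By Pinsker's inequality, the $j$th term of (2) is at least $\mathbb E\beta^2/2$. Summing over $j$ proves the lemma. ∎

**Theorem VI.5.**

*(a) Let $w\to\infty$, $F/w\to\infty$ and $u\ge w^2\ln F$. Any sketch with mean square error at most $F_2/w$, on all streams whose $F_2$ never exceeds $F$, needs $(1-o(1))\frac w2\log\frac Fw$ bits. This is optimal to leading order when $w=F^{o(1)}$.*

*(b) For sufficiently large $u$, any sketch with the guarantee of Theorem V.2 needs $B-O(w\log(sL))$ bits.*

*Proof.* (a) Let $m\to\infty$ slowly enough that $K^2=o(w)$ and $\log m=o(\log(F/w))$. Take
$$\Lambda^*=\frac F{2m^8},\qquad\sigma(\Lambda)^2=\max\left\{m^2,\frac\Lambda{w-K^2}\right\}.$$
The vectors in Lemma VI.4 have $F_2\le\Lambda+K^2\sigma(\Lambda)^2\le w\sigma(\Lambda)^2$. Also $\sigma(\Lambda^*)^2\le\Lambda^*$, so the lemma applies. Both terms of its minimum are at least $(w-K^2)\ln\frac F{2m^{10}w}$, which gives the lower bound.

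For the upper bound, use a CS row with centered wrap-around counters of modulus $Q=\lceil m\sqrt F\rceil$. If the queried counter wraps, its noise is at least $Q/2-\sqrt F$ in absolute value, while the error is at most $Q/2+\sqrt F$. Wrapping thus multiplies the error by at most $1+O(1/m)$. So $(1+o(1))w$ counters of $(\frac12+o(1))\log F$ bits suffice.

(b) Put $m=215sL$. For each level $\ell$ with $Q_\ell/q_\ell\ge m^7$, let
$$I_\ell=\left\{\Lambda:\ mq_\ell\le\sqrt{\Lambda/w_\ell}\le Q_\ell/m^6\right\}.$$
These intervals are disjoint and increase with $\ell$. Let $\Lambda^*$ be the end of the last one. Set $\sigma(\Lambda)=(1+215/m)\sqrt{\Lambda/w_\ell}$ on $I_\ell$. Elsewhere, give $\sigma$ its value at the start of the next interval.

This function is non-decreasing and at least $m$, and $K\sigma(\Lambda)\le Q_\ell/m$ on $I_\ell$. The guarantee of Theorem V.2 with $\theta=1/m$ therefore implies the hypothesis of Lemma VI.4. Integrating over the intervals gives
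$$M\ge(1-O(1/m))\sum_{\ell=0}^Lw_\ell\left(\log\frac{Q_\ell}{q_\ell}-7\log m\right).$$
Levels without an interval contribute negative terms, so including them is harmless, and the inequality is trivial if there are no intervals. Since $\sum_\ell w_\ell\log(Q_\ell/q_\ell)=B$, $\sum_\ell w_\ell\le2w$ and $B/m=O(w)$, the claim follows. ∎

## VII. Conclusions

We have shown that counter merges can be undone in fixed memory, at a price of $s/2$ bits per slot for each doubling of the counter length. RUMBA attains this price with wrap-around additions, and no one-sided sketch of equal accuracy can substantially lower it. The same arguments show that CMS has exactly the optimal number of states for its guarantee, and that CS has the optimal leading constant.

Our lower bounds concern expected and mean square error. Sharp constants for the small failure probabilities obtained from several rows remain open. We have also not optimized the $O(w)$ term in Theorem VI.3, which matters for small $s$ and $L$.
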